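\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{\bf Lipschitz Certificates for Deep Neural Networks\\ by Reduction to Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{LipSDP} theorem of Fazlyab, Robey, Hassani, Morari and Pappas bounds the Lipschitz constant of a feed-forward network by means of a matrix inequality. The standard proof derives quadratic constraints on the activation functions and combines them by the S-procedure. We give a two-paragraph proof of the full theorem that uses neither. Given two inputs, each activation can be replaced by a linear function of extreme slope without bringing the two outputs closer. For the resulting linear network the multiplier term is zero, and what remains of the matrix inequality is the desired bound. The signs of the multipliers play no role. The simplification lies in the tools required: the proof does not have fewer lines than the most compressed form of the standard one.
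\end{abstract}

\section{Introduction}

A number $L\ge0$ is a Lipschitz bound for a map $f$ between Euclidean spaces if
\begin{equation}
\|f(x)-f(y)\|\le L\|x-y\|\quad\text{for all }x,y,
\end{equation}
and the least such bound is the Lipschitz constant. For a neural network whose activations have slopes in $[\alpha,\beta]$, Fazlyab et al.\ \cite[Theorem 2]{F} showed that $\sqrt\rho$ is a Lipschitz bound whenever a certain matrix $M(\rho,T)$ is negative semidefinite. Here $T$ is a diagonal matrix with one multiplier for each hidden neuron. Minimizing $\rho$ under this condition is the semidefinite program \texttt{LipSDP}.

\head{Our contribution.} We prove this theorem, for every depth and every slope interval, without establishing any quadratic inequality for the activations. Lemma 1 of \cite{F}, on which the original proof rests, is neither cited nor reproved. Its assertion is in fact false for multipliers of arbitrary sign, which our argument permits.

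\head{Our approach.} The matrix $M(\rho,T)$ does not depend on the particular activations or on the biases, so we are free to change them. Working from the output to the input, we turn each activation into multiplication by $\alpha$ or by $\beta$, whichever leaves the two outputs farther apart. These two slopes are the roots of the quadratic that multiplies $T$, so $T$ drops out. Apart from the hypotheses, the only inequality used is that a norm on a line segment is largest at an endpoint.

\head{Our results.} The statement is Theorem~\ref{thm:multi}, and its complete proof is Appendix~\ref{app:main}. Proposition~\ref{prop}, which that proof does not need, records three by-products. The reduction to linear networks loses nothing, it explains why $T$ is diagonal, and the assumption $T\succeq0$ of \cite{F} is redundant.

\head{Related work.} The theorem in question is the one in the revised version of \cite{F}. The first version also allowed certain non-diagonal $T$, for which Pauli et al.\ \cite{P} gave a counterexample. The shortest earlier argument we know is that of Revay, Wang and Manchester \cite{R}, written for equilibrium networks with slopes in $[0,1]$. It is the S-procedure of \cite{F} with the quadratic constraint in factored form. Layerwise factorizations of the matrix inequality appear in \cite{WM,XS}, and a recent account \cite{K} still derives these methods from the quadratic constraint and the S-procedure.

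Both halves of our proof have precedents. Virmaux and Scaman \cite{VS} bound the Lipschitz constant by maximizing over the slopes of the neurons. The fact that extreme slopes suffice is in Combettes and Pesquet \cite[Section 5]{CP}, and our first step is a direct proof of it. A multiplier term that vanishes on two-valued variables is the classical device behind eigenvalue bounds for maximum cut \cite{DP}, and relaxations of that kind were applied to networks in \cite{RSL}. Closest to this note is the work of Wang, Prakriya and Jha \cite{WPJ}. For one hidden layer and scalar output, they identify \texttt{LipSDP} as the dual of a relaxation of the maximum over extreme slopes, deriving it from quadratic inequalities with nonnegative multipliers. What we add is the combination of the two devices into a proof for all depths in which no such inequality occurs.

\subsection{Motivation}

Lipschitz bounds are used to guarantee robustness of classifiers and stability of feedback loops, so the reason a certificate is valid should be easy to see. The delicate point in the standard proof is deciding for which $T$ the multiplier term is nonnegative, and this is where the error found in \cite{P} occurred. In the proof below, one only has to check that the term is zero.

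\head{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_i$ for the standard basis vectors, and $\operatorname{blkdiag}$ for a block-diagonal matrix. For symmetric $M$, the relation $M\preceq0$ means that $z^\top Mz\le0$ for all $z$.

\section{Lipschitz certificates via linear networks}

\subsection{Problem statement}

Let $\ell\ge1$, and let $f\colon\R^{n_0}\to\R^{n_{\ell+1}}$ be given by
\begin{equation}\label{eq:net}
x^0=x,\qquad x^{k+1}=\phi^{k+1}(W^kx^k+b^k)\quad(0\le k<\ell),\qquad f(x)=W^\ell x^\ell+b^\ell,
\end{equation}
with weights $W^k\in\R^{n_{k+1}\times n_k}$ and biases $b^k\in\R^{n_{k+1}}$. There are $n=n_1+\dots+n_\ell$ hidden neurons. The maps $\phi^k$ act coordinatewise, with neuron $i$ applying its own activation $\varphi_i\colon\R\to\R$. We seek a Lipschitz bound for $f$.

\subsection{Description of activation functions by extreme slopes}

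\begin{definition}[Slope restriction]\label{def:slope}
Let $\alpha<\beta$ be real. A function $\varphi\colon\R\to\R$ is slope-restricted on $[\alpha,\beta]$ if, for all $s,t\in\R$, the increment $\varphi(s)-\varphi(t)$ lies in the closed interval with endpoints $\alpha(s-t)$ and $\beta(s-t)$.
\end{definition}

This is the condition of \cite{F}, without the requirement $\alpha\ge0$. The two endpoints are the increments of the \emph{extreme activations} $s\mapsto\alpha s$ and $s\mapsto\beta s$. For ReLU, with $[\alpha,\beta]=[0,1]$, these describe a neuron that is always off and one that is always on.

The certificates involve the matrix
\[
Q(T)=\begin{bmatrix}-2\alpha\beta T&(\alpha+\beta)T\\(\alpha+\beta)T&-2T\end{bmatrix}.
\]
For diagonal $T\in\R^{n\times n}$ and any $u,v\in\R^n$, multiplying out gives
\begin{equation}\label{eq:factor}
\begin{bmatrix}u\\v\end{bmatrix}^\top Q(T)\begin{bmatrix}u\\v\end{bmatrix}
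=2\sum_{i=1}^nT_{ii}\,(v_i-\alpha u_i)(\beta u_i-v_i).
\end{equation}

\subsection{Certificates for single-layer networks}

\begin{theorem}[{Single-layer certificate, \cite[Theorem 1]{F}}]\label{thm:single}
Let $\ell=1$, and let every activation be slope-restricted on $[\alpha,\beta]$. If $\rho\ge0$ and a real diagonal matrix $T$ satisfy
\[
\begin{bmatrix}
-2\alpha\beta(W^0)^\top TW^0-\rho I_{n_0}&(\alpha+\beta)(W^0)^\top T\\
(\alpha+\beta)TW^0&(W^1)^\top W^1-2T
\end{bmatrix}\preceq0,
\]
then $\sqrt\rho$ is a Lipschitz bound for $f$.
\end{theorem}

The idea of the proof is visible in this case. The vector $f(x)-f(y)$ is a linear combination of the columns of $W^1$, and its coefficients are the increments of the neurons. Each coefficient can be moved to an endpoint of its interval without shortening the vector.

\subsection{Certificates for multi-layer networks}

In a deeper network the same observation applies to the last hidden layer. Once that layer has been made affine, it applies to the preceding one, and so on.

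For $z=(z^0,\dots,z^\ell)$ with $z^k\in\R^{n_k}$, define matrices $A$ and $B$ by
\[
Az=(W^0z^0,\dots,W^{\ell-1}z^{\ell-1}),\qquad Bz=(z^1,\dots,z^\ell).
\]

\begin{theorem}[{Multi-layer certificate, \cite[Theorem 2]{F}}]\label{thm:multi}
Let every activation in \eqref{eq:net} be slope-restricted on $[\alpha,\beta]$. If $\rho\ge0$ and a real diagonal matrix $T$ satisfy
\begin{equation}\label{eq:lmi}
M(\rho,T):=\begin{bmatrix}A\\B\end{bmatrix}^\top Q(T)\begin{bmatrix}A\\B\end{bmatrix}
+\operatorname{blkdiag}\bigl(-\rho I_{n_0},0,\dots,0,(W^\ell)^\top W^\ell\bigr)\preceq0,
\end{equation}
then $\|f(x)-f(y)\|\le\sqrt\rho\,\|x-y\|$ for all $x,y\in\R^{n_0}$.
\end{theorem}

\begin{remark}\normalfont
The statement in \cite{F} is the case in which $\alpha\ge0$, $T\succeq0$ and all activations coincide. In particular, both \texttt{LipSDP-Neuron} and \texttt{LipSDP-Layer} are covered.
\end{remark}

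\subsection{Consequences of the reduction: accuracy and choice of multipliers}

Call a diagonal matrix \emph{extreme} if its diagonal entries belong to $\{\alpha,\beta\}$, and put
\[
L_*=\max\bigl\{\|W^\ell D_\ell W^{\ell-1}\cdots D_1W^0\|:\ D_1,\dots,D_\ell\text{ extreme}\bigr\}.
\]

\begin{proposition}\label{prop}
Fix the weights and the interval $[\alpha,\beta]$.
\begin{enumerate}
\item[(a)] The largest Lipschitz constant of a network \eqref{eq:net} with activations slope-restricted on $[\alpha,\beta]$ is $L_*$.
\item[(b)] Let $T$ be symmetric. The quadratic form of $Q(T)$ is nonnegative at $(u,Du)$ for all $u\in\R^n$ and all extreme $D$ if and only if $T$ is diagonal.
\item[(c)] If \eqref{eq:lmi} holds with $\rho\ge0$ and $T$ diagonal, then $L_*\le\sqrt\rho$ and $T\succeq0$.
\end{enumerate}
\end{proposition}

Part (a) is essentially the bound of \cite{CP}. It shows that, over this class of networks, any slack in \texttt{LipSDP} is already present for linear networks. Part (b) shows that the quadratic constraint with coupled multipliers already fails for extreme activations; compare the explanations in \cite{P,R}. By part (c), dropping the sign condition on $T$ removes a hypothesis but creates no new certificates.

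\section{Comparison with earlier proofs}

In our notation, the compressed argument of \cite{R} runs as follows. Let $z$ be the difference of the stacked states of the nonlinear network at $x$ and $y$, and put $u=Az$ and $v=Bz$. Then
\[
\rho\|x-y\|^2-\|f(x)-f(y)\|^2\ \ge\ 2\sum_iT_{ii}(v_i-\alpha u_i)(\beta u_i-v_i)\ \ge\ 0.
\]
The second inequality is Lemma 1 of \cite{F}. It is obtained by converting each slope restriction into a quadratic inequality and summing with the weights $T_{ii}\ge0$. Both this proof and ours evaluate \eqref{eq:lmi} at a single vector. They differ as follows.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
&Standard proof \cite{F,R}&This note\\\hline
Quadratic inequality for the activations&needed&not needed\\
Nonnegativity of $T$&needed&not needed\\
Trajectories entering the test vector&two, nonlinear&one, linear\\
Multiplier term&bounded below&equal to zero\\
Convexity of the norm, once per neuron&not needed&needed\\\hline
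\end{tabular}
\end{center}

We regard the new proof as simpler because it separates the activations from the matrix inequality. Its first step involves no multipliers, and its second involves no nonlinearity. It is also shorter than the proof as written in \cite{F}. It is not shorter than the compressed argument above, so if simplicity is measured by length alone, we do not improve on \cite{R}.

\section{Conclusions and future work}

The \texttt{LipSDP} theorem reduces to its special case for linear networks with extreme slopes, where it follows by substitution. The reduction uses the absence of feedback, since the neurons are treated from the output backwards. Whether an equally short reduction exists for the equilibrium networks of \cite{R} is a question we leave open.

\appendix
\section{Appendix}

\subsection{Proof of Theorems \ref{thm:single} and \ref{thm:multi}}\label{app:main}

Theorem~\ref{thm:single} is the case $\ell=1$ of Theorem~\ref{thm:multi}. Fix $x$ and $y$. Since \eqref{eq:lmi} involves neither activations nor biases, we may change these in any way that does not decrease $\|f(x)-f(y)\|$.

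\head{Step 1: make the network linear.} Treat the neurons one at a time, from layer $\ell$ back to layer $1$. Let $s$ and $t$ be the arguments of the current activation $\varphi_i$ at the inputs $x$ and $y$. All later layers are already affine, so
\[
f(x)-f(y)=p+\bigl(\varphi_i(s)-\varphi_i(t)\bigr)\,q,
\]
where $s$, $t$ and the vectors $p,q$ do not depend on $\varphi_i$. The coefficient of $q$ lies between $\alpha(s-t)$ and $\beta(s-t)$, and a norm on a segment is largest at an endpoint. We may therefore replace $\varphi_i$ by multiplication by one of $\alpha$ and $\beta$. At the end $f$ is affine, and deleting the biases makes it linear without changing $f(x)-f(y)$.

\head{Step 2: substitute.} Let $z=(z^0,\dots,z^\ell)$ list the states of this linear network on the input $x-y$, so that $z^0=x-y$ and $W^\ell z^\ell=f(x)-f(y)$. Each coordinate of $v=Bz$ is $\alpha$ or $\beta$ times the corresponding coordinate of $u=Az$. Hence every summand in \eqref{eq:factor} is zero, and \eqref{eq:lmi} gives
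\[
0\ \ge\ z^\top M(\rho,T)\,z=\|f(x)-f(y)\|^2-\rho\|x-y\|^2.\qquad\square
\]

\subsection{Proof of Proposition \ref{prop}}

(a) Step 1, which does not use \eqref{eq:lmi}, gives $\|f(x)-f(y)\|\le L_*\|x-y\|$ for every network in the class. A maximizing choice of $D_1,\dots,D_\ell$ defines a member of the class with Lipschitz constant $L_*$.

\medskip\noindent
(b) For diagonal $T$, the form vanishes at $(u,Du)$ by \eqref{eq:factor}. For any symmetric $T$, its value at $(u,v)$ is $2(v-\alpha u)^\top T(\beta u-v)$. Given $i\ne j$, take $u=e_i\pm e_j$ and an extreme $D$ with $D_{ii}=\beta$ and $D_{jj}=\alpha$. The value at $(u,Du)$ is $\pm2(\beta-\alpha)^2T_{ij}$, which is nonnegative for both signs only if $T_{ij}=0$.

\medskip\noindent
(c) The bound $L_*\le\sqrt\rho$ follows from (a) and Theorem~\ref{thm:multi}. Now let neuron $i$ lie in layer $k$. Put $z^j=0$ for $j<k$, let $z^k$ be the basis vector belonging to neuron $i$, and put $z^{j+1}=\alpha W^jz^j$ for $k\le j<\ell$. With $u=Az$ and $v=Bz$, we have $(u_i,v_i)=(0,1)$ and $v_m=\alpha u_m$ for all $m\ne i$. By \eqref{eq:factor} and \eqref{eq:lmi},
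\[
0\ \ge\ z^\top M(\rho,T)\,z=-2T_{ii}+\|W^\ell z^\ell\|^2,
\]
so $T_{ii}\ge0$. \hfill$\square$

\end{document}
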